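# Quasi-Newton Tracking Can Outrun Newton Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized primal-dual method (DPDM) of Wang, Wu and Zhang replaces local Hessians by BFGS matrices, with the aim that every node follow the centralized direction. We ask how large a stepsize permits such tracking in relative error, and whether exact Hessians permit the largest. Let $K\le\kappa_f\kappa_g$ be the joint condition number of the objective and the network. With exact Hessians, the tracking threshold is $2/(K+1)$, and no tuning gives a rate below $(\sqrt K-1)/(\sqrt K+1)$. Unmodified BFGS updates break both limits on every connected network. On regression problems with one stiff feature, DPDM tracks with a stepsize of order $K^{-1/2}$ from all but a vanishing fraction of starting directions, while the same iteration with exact Hessians diverges. When one node nearly lacks a feature, DPDM converges from an open set of starting points at a rate independent of $\kappa_f$, whereas exact Hessians need $\Omega(\sqrt{\kappa_f})$ iterations per digit under every tuning. The cause is a momentum term hidden in the secant equation. No bound on the BFGS matrices is assumed.

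## 1 INTRODUCTION

We study $n\ge2$ nodes of a connected undirected network that cooperate to find

$$z^*=\arg\min_{z\in\mathbb R^p}F(z),\qquad F=\sum_{i=1}^n f_i ,$$

where the smooth, strongly convex function $f_i$ is private to node $i$.

First-order methods include EXTRA [2] and gradient tracking [3]. Their optimal communication complexity is of order $\sqrt{\kappa_f\kappa_g}$ per digit [4, 5], where $\kappa_f$ and $\kappa_g$ are the condition numbers of the objective and the network. ESOM [6] and Newton Tracking [7] use local Hessians in a primal-dual scheme. Faster local rates are known when compressed Hessians are exchanged [8], or when the local Hessians approximate the global one well [9]. Quasi-Newton methods [1, 10, 11, 12] avoid Hessians, but their analyses assume or enforce eigenvalue bounds on the approximations. The resulting complexities are $O(\kappa_f^2\kappa_g)$ per digit or worse; see [1, Table 1].

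DPDM [1] inherits from [7] the identity $\sum_iB_i^td_i^t=\sum_i\nabla f_i(x_i^t)$, which links the local matrices $B_i^t$ and the local directions $d_i^t$. If the nodes agree exactly, every $d_i^t$ is therefore the centralized quasi-Newton direction. In an actual run, however, the disagreement and the centralized direction both tend to zero, and the identity does not say which is smaller. This raises our question: *at what speed can DPDM really track, and are exact Hessians the best matrices for the purpose?*

Our contributions are the following.

1. For exact Hessians, we find the sharp tracking threshold and the optimal rate (Theorem 3.1). Tracking raises the cost per digit from $\Theta(\sqrt K)$ to $\Theta(K)$.
2. The rate of a linearly convergent BFGS run is the modulus of an eigenvalue of the exact-Hessian iteration (Theorem 3.3). This gives an asymptotic cost of $O(\sqrt{\kappa_f\kappa_g})$ per digit, globally for quadratics and locally in general (Corollary 3.8).
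3. Our main result is that this eigenvalue need not be the dominant one. BFGS can lock onto the tracking mode and suppress slower modes, even divergent ones (Theorem 3.7). The bound is non-asymptotic and dimension-free. It yields the two separations stated in the abstract (Corollaries 4.2 and 4.4).

It is a classical principle that a secant method is asymptotically no slower than its ideal counterpart [13, 14, 15]. Item 2 applies this principle with the tools of [16, 17]. To our knowledge, the strict separations in item 3 are new. Their mechanism resembles Pyragas's delayed feedback [18], in which a term that vanishes on an orbit changes the stability of that orbit.

Section 2 describes the method and the hidden momentum. Section 3 contains the analysis, Section 4 treats linear regression, and Section 5 concludes.

### 1.1 Notation

For $x=[x_1;\dots;x_n]\in\mathbb R^{np}$, let $\bar x$ be the average of the blocks and let $f(x)=\sum_if_i(x_i)$. The consensual vectors form the space $\mathcal C=\{\mathbf 1_n\otimes z\}$. We write $\|u\|_S^2=u^{\sf T}Su$. For positive definite matrices, set

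$$\operatorname{dist}(H,\tilde H)=\min\{\varepsilon\ge0:\ e^{-\varepsilon}H\preceq\tilde H\preceq e^{\varepsilon}H\}.$$

Matrices named $H$ are positive definite and block diagonal, and $B$ always means $H^{-1}$. The *rate* of a run is $\limsup_t\|x^t-x^*\|^{1/t}$, where $x^*=\mathbf 1_n\otimes z^*$. A rate $1-\varepsilon$ costs $O(1/\varepsilon)$ iterations per digit.

## 2 PROBLEM FORMULATION AND ALGORITHM DEVELOPMENT

### 2.1 Problem Formulation

Let $\tilde W$ be a symmetric doubly stochastic mixing matrix of the network, and let $Z=(I_n-\tilde W)\otimes I_p$. Then $\ker Z=\mathcal C$. Let $\sigma$ and $\rho\le2$ be the smallest and largest positive eigenvalues of $Z$, and let $\kappa_g=\rho/\sigma$. Put $A_i=\nabla^2f_i(z^*)$, $A=\operatorname{diag}(A_1,\dots,A_n)$ and $v^*=-\nabla f(x^*)$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$. We set $\kappa_f=L/\mu$.

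**Assumption 2.** $\|\nabla^2f_i(z)-A_i\|\le L_H\|z-z^*\|$ for all $z$ and $i$.

Both assumptions are in force throughout. We call $f$ *quadratic* if $\nabla f(x)=Ax+b$; then $L_H=0$.

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest positive eigenvalues of $A^{-1}Z$. They lie in $[\sigma/L,\rho/\mu]$, so

$$K:=\lambda_+/\lambda_-\le\kappa_f\kappa_g .$$

### 2.2 Algorithm Development

**Algorithm 1.** Choose $\alpha,\gamma>0$, $\beta\in(0,1)$, $\eta\in(0,1]$, $x^0$, $H^0$ and $v^0\in\operatorname{range}Z$. Set $m=1-\beta$ and $\pi^0=0$. For $t=0,1,\dots$:

1. Compute $g^t=\nabla f(x^t)+v^t+\alpha Zx^t$ and $d^t=(1-\eta)\pi^t+\eta H^tg^t$.
2. Set $x^{t+1}=x^t-\beta d^t$ and $\pi^{t+1}=md^t$.
3. At each node let $s=x_i^{t+1}-x_i^t$ and $y=\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t)$. If $s=0$, keep $H_i^t$. Otherwise set
$$H_i^{t+1}=VH_i^tV^{\sf T}+\frac{ss^{\sf T}}{s^{\sf T}y},\qquad V=I-\frac{sy^{\sf T}}{s^{\sf T}y}.$$
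4. Set $v^{t+1}=v^t+\gamma(\alpha Z+R^t)x^{t+1}$.

**Remark 1.** For $\eta=1$ this is DPDM with Jacobi parameter $\theta=0$. The matrix $R^t$ stands for the dual correction $Z\tilde P^t\tilde DZ$ of [1]. The Barzilai–Borwein safeguard $\underline\omega$ of [1] ensures

$$0\preceq R^t\preceq\frac{\rho}{\underline\omega\,\min_i(1-\tilde W_{ii})}\,Z. \tag{2.1}$$

Unless stated otherwise, $\eta=1$ and $R^t=0$. An iteration then costs one gradient and one vector exchange per node. Theorem 3.7 also covers the dual correction.

**Tracking.** Let $d_N^t=\nabla^2F(\bar x^t)^{-1}\nabla F(\bar x^t)$ be the centralized Newton direction. A run *tracks* if

$$x^t\to x^*\qquad\text{and}\qquad\max_i\|d_i^t-d_N^t\|/\|d_N^t\|\to0 .$$

Since $d_N^t=\bar x^t-z^*+o(\|\bar x^t-z^*\|)$, tracking implies $\|\bar x^{t+1}-z^*\|/\|\bar x^t-z^*\|\to m$. Because $x^t-x^*=\beta\sum_{j\ge t}d^j$, a tracking run has rate exactly $m$. By Lemma 3.2 below, it also tracks the quasi-Newton direction $(\sum_iB_i^t)^{-1}\nabla F(\bar x^t)$ considered in [1].

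**Exact Hessians.** For quadratic $f$, the *exact-Hessian iteration* is Algorithm 1 with $H^t\equiv A^{-1}$ and $R^t=0$. For $\eta=1$ it is Newton Tracking [7] with stepsizes and without regularization. It acts by a linear map $T$ on the state

$$X=(x-x^*,\ v-v^*,\ \pi)\in\mathbb R^{np}\times\operatorname{range}Z\times\mathbb R^{np}.$$

For general $f$, we define $T$ from the Hessians $A_i$ in the same way. On $\mathcal T=\{(c,0,c):c\in\mathcal C\}$, the map $T$ is multiplication by $m$, however different the $A_i$ may be. We call $\mathcal T$ the *tracking mode*. Let $\varrho$ be the spectral radius of $T$ on the quotient by $\mathcal T$.

**Hidden momentum.** For quadratic $f$, the secant equation says $H^tA\pi^t=\pi^t$. Hence the DPDM direction can be written in two ways:

$$d^t=H^tg^t=H^tg^t+m(I-H^tA)d^{t-1}.$$

We will see that the second form is the one in which $H^t$ may be frozen near a tracking run. It is a heavy-ball recursion with momentum matrix $m(I-HA)$, which vanishes for exact Hessians. To make this precise, put

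$$\tau=\alpha\beta(1+\gamma),\qquad M=\tau Z,\qquad k=\frac{\gamma}{\beta(1+\gamma)},\qquad h^t=g^t-A\pi^t,\qquad\zeta^t=kx^t-\pi^t .$$

Define $\Phi_H(h,\zeta)=(h',\zeta')$ by

$$\zeta'=\zeta-Hh,\qquad h'=h-AHh+M\zeta' .$$

**Lemma 2.1.** *Let $f$ be quadratic, and let $\pi^0$ be any vector with $H^0A\pi^0=\pi^0$. With $H=\eta H^t$ and $(h',\zeta')=\Phi_H(h^t,\zeta^t)$,*

$$\begin{aligned}x^{t+1}&=(1-k\beta)x^t+\beta\zeta',\\ \zeta^{t+1}&=\zeta'+(k-1)(x^{t+1}-x^t),\\ h^{t+1}&=h'+\gamma R^tx^{t+1}.\end{aligned}\tag{2.2}$$

*Proof.* The secant equation gives $d^t=\pi^t+Hh^t$, so $\zeta'=kx^t-d^t$. The first two equations follow. Since $(1+\gamma)(1-k\beta)=1$, we have $\alpha Z((1+\gamma)x^{t+1}-x^t)=M\zeta'$. Therefore

$$g^{t+1}=g^t-\beta Ad^t+M\zeta'+\gamma R^tx^{t+1}.$$

Subtract $mAd^t$ and use $g^t-Ad^t=h^t-AHh^t$. ∎

We call (2.2) the *residual system*, and we take $x$ and $\zeta$ in it modulo $\mathcal C$. When $\eta=1$, the choice of $\pi^0$ does not affect the run.

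The map $X\mapsto(h,\zeta,x)$ has kernel $\mathcal T$. Indeed, if $x$ and $\pi$ are consensual and $h=A(x-x^*-\pi)+v-v^*=0$, then summing the blocks gives $\pi=x-x^*$, and hence $v=v^*$. The map is onto by a dimension count. Thus $\varrho$ is the spectral radius of (2.2) with $H=\eta A^{-1}$ and $R^t=0$.

## 3 CONVERGENCE ANALYSIS

We first determine what exact Hessians achieve.

**Theorem 3.1.** *Let $\eta=1$.*

(a) *$\varrho<m$ holds if and only if*

$$(1+\gamma)m>1,\qquad\alpha\lambda_->m,\qquad\alpha\beta\lambda_+\big((1+\gamma)m+1\big)<2m(1+m).\tag{3.1}$$

*Such $\alpha,\gamma$ exist if and only if $\beta<2/(K+1)$.*

(b) *Let $f$ be quadratic, $x^0\in\mathcal C$ and $v^0=0$. For almost every $b$ and all $\alpha,\beta,\gamma$, the exact-Hessian iteration has rate at least $\varrho$, and it does not track if $\beta>2/(K+1)$.*

(c) *Over all $\alpha,\beta,\gamma$, both $\varrho$ and $\max\{m,\varrho\}$ have infimum $(\sqrt K-1)/(\sqrt K+1)$.*

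*Proof.* Expand $x-x^*$ and $A^{-1}(v-v^*)$ in an $A$-orthonormal eigenbasis of $A^{-1}Z$. Along an eigenvector $\xi$ with eigenvalue $\lambda>0$, their coefficients $a,w$ satisfy

$$a^{t+1}=(m-\alpha\beta\lambda)a^t-\beta w^t,\qquad w^{t+1}=w^t+\gamma\alpha\lambda a^{t+1}.$$

So $\varrho$ is the largest root modulus of the polynomials

$$P_\lambda(\nu)=(\nu-1)(\nu-m)+\alpha\beta\lambda\big((1+\gamma)\nu-1\big).$$

(a) Both roots lie in $|\nu|<m$ exactly when $P_\lambda(m)>0$, $P_\lambda(0)<m^2$ and $P_\lambda(-m)>0$. These are the conditions (3.1). They imply $\beta K<1+m$, that is, $\beta<2/(K+1)$. Conversely, if $\beta K<1+m$, take $\gamma$ slightly above $\beta/m$ and $\alpha$ slightly above $m/\lambda_-$.

(b) Here $a^0=0$ and $a^1=-\beta\xi^{\sf T}b$. If $\xi^{\sf T}b\ne0$, then $\limsup|a^t|^{1/t}$ is the largest root modulus of $P_\lambda$. This holds for every basis vector $\xi$ when $b$ avoids finitely many hyperplanes. Tracking then forces $\varrho\le m$. That gives (3.1) with weak inequalities, and hence $\beta\le2/(K+1)$.

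(c) If $\varrho<1$, then $(1-\varrho)^2\le P_\lambda(1)=\alpha\beta\gamma\lambda\le(1+\varrho)^2$ for every $\lambda$. This gives the lower bound.

For the upper bound, fix $r\in(0,1)$ with $K\le(1+r)^2/(1-r)^2$. Set $m=r^2$, and let $\alpha\to0$ with $\alpha\beta\gamma\lambda_-=(1-r)^2$. The limiting polynomials are $\nu^2-c\nu+r^2$ with $|c|\le2r$, so their roots have modulus $r$. This is Polyak's tuning [19]. ∎

We turn to BFGS. Put

$$\epsilon_t=L_H(\|x^t-x^*\|+\|x^{t+1}-x^*\|),\qquad\omega_t=\max_i\frac{\|(B_i^t-A_i)d_i^t\|}{\|d_i^t\|},$$

with $0/0=0$ and $\epsilon_{-1}=0$. The next lemma is the argument of Byrd and Nocedal [16].

**Lemma 3.2.** *If $\sum_{t<t_1}\epsilon_t\le S$, then $\max_{t\le t_1}(\|B^t\|+\|H^t\|)$ and $\sum_{t<t_1}\omega_t^2$ are bounded in terms of $S,H^0,\mu,L,n,p$ only.*

*Proof.* Fix a node and use coordinates in which $A_i=I$. Then $y=\bar As$, where $\bar A$ is symmetric, $\bar A\succeq I/\kappa_f$ and $\|\bar A-I\|\le\epsilon_t/\mu$. Put

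$$\Psi(B)=\operatorname{tr}B-\ln\det B-p\ge0,\qquad a=\frac{s^{\sf T}Bs}{\|s\|^2},\qquad a'=\frac{\|Bs\|^2}{s^{\sf T}Bs}\ge a .$$

The trace and determinant formulas for the BFGS update give

$$\Psi(B^+)-\Psi(B)=-a'+\ln a+\frac{\|y\|^2}{s^{\sf T}y}-\ln\frac{s^{\sf T}y}{\|s\|^2}\le-\Delta+C\epsilon_t,$$

where $\Delta=(a'-a)+(a-1-\ln a)\ge0$. So $\Psi$ and $\sum\Delta$ stay bounded, and the bound on $\Psi$ bounds $B$ and $H$. Finally,

$$\|(B-I)s\|^2/\|s\|^2=a(a'-a)+(a-1)^2\le2\max\{1,a\}\,\Delta .\qquad∎$$

We also use a theorem of Pituk [17]. *If $X^{t+1}=(T+E_t)X^t$ in finite dimension and $E_t\to0$, then either $X^t=0$ eventually, or $\lim\|X^t\|^{1/t}$ exists and is the modulus of an eigenvalue of $T$.*

**Theorem 3.3.** *Consider Algorithm 1 with any $\eta$, any $H^0$, and $R^t=0$.*

(a) *If $\varrho<1$, there is $c>0$ such that $X^t\to0$ linearly whenever $L_H\|X^0\|\le c$. For quadratic $f$, this covers every start.*

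(b) *If $\sum_t\|x^t-x^*\|<\infty$, then $B^t$ and $H^t$ are bounded. Either $X^t=0$ eventually, or $\lim\|X^t\|^{1/t}$ is the modulus of an eigenvalue of $T$.*

(c) *If in addition $\varrho<m$, the run either tracks or has rate at most $\varrho$.*

*Proof.* Step 1 of the algorithm gives

$$A\big(d^t-(1-\eta)\pi^t-\eta A^{-1}g^t\big)=(A-B^t)d^t-(1-\eta)(A-B^t)\pi^t .$$

The secant equation gives $\|(A-B^t)\pi^t\|\le\epsilon_{t-1}\|\pi^t\|$. Linearizing $\nabla f(x^t)$ at $x^*$ costs at most $\epsilon_t\|x^t-x^*\|$. Hence, as long as $H^t$ is bounded,

$$\|X^{t+1}-TX^t\|\le C(\omega_t+\epsilon_t+\epsilon_{t-1})\|X^t\|.\tag{3.2}$$

(a) Choose $r_1<r_2<1$ and a norm with $\|T\|\le r_1$. Suppose $\sum_{t<t_1}\epsilon_t\le1$. By (3.2) and Young's inequality,

$$\|X^{t+1}\|\le r_2\exp\big(C'(\omega_t^2+\epsilon_t+\epsilon_{t-1})\big)\|X^t\|\qquad(t<t_1).$$

Lemma 3.2 bounds the product of the exponentials, and it also bounds $H^{t_1}$. Thus $\|X^t\|\le C''r_2^t\|X^0\|$ for $t\le t_1+1$, with $C''$ independent of $t_1$. If $L_H\|X^0\|$ is small enough, this gives $\sum_{t\le t_1}\epsilon_t\le1$. Induction on $t_1$ proves (a).

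(b) By Lemma 3.2, the right side of (3.2) is $o(\|X^t\|)$. Pituk's theorem applies.

(c) Since $\varrho<m$, the space $\mathcal T$ has a $T$-invariant complement. Fix $r\in(\varrho,m)$ and a norm on the complement in which $\|T\|\le r$. Let $a_t$ and $b_t$ be the norms of the components of $X^t$ in $\mathcal T$ and in the complement. We may assume $X^t\ne0$ for all $t$. Then

$$a_{t+1}\ge ma_t-o(a_t+b_t),\qquad b_{t+1}\le rb_t+o(a_t+b_t).$$

If $a_t=o(b_t)$, the rate is at most $r$ for every such $r$.

Otherwise, for some $C$, we have $b_t\le Ca_t$ at arbitrarily large times. At such times $b_{t+1}/a_{t+1}\le(r/m)\,b_t/a_t+o(1)$. So the bound persists and $b_t/a_t\to0$. Hence $x^t-x^*$ and $d^t$ both equal $c^t+o(\|c^t\|)$ for some $c^t\in\mathcal C$, and the run tracks. ∎

We now show that BFGS can track even when $\varrho>m$. There are two steps. First, the residual system contracts faster than $m$ for suitable inexact $H$. Second, a small residual keeps $H^t$ from moving far.

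Write $|(h,\zeta)|_H^2=\|h\|_H^2+\|\zeta\|_M^2$, and let $0<\delta\le1\le\Gamma$. Let $\mathcal H$ be a set of matrices $H$ with $A\preceq H^{-1}$ and $M\preceq H^{-1}$. We call it *$(\delta,\Gamma)$-contracting* if there are norms $N_H$ such that, for all $H,\tilde H\in\mathcal H$,

$$\Gamma^{-1}|\cdot|_H\le N_H\le\Gamma|\cdot|_H,\qquad N_H\circ\Phi_H\le\Big(1-\frac\delta\Gamma\Big)N_H,\qquad N_{\tilde H}\le e^{\Gamma\operatorname{dist}(H,\tilde H)}N_H.\tag{3.3}$$

**Lemma 3.4.** *There is an absolute constant $\Gamma_0$ such that, whenever $\tau\lambda_-\ge\delta$, the set*

$$\mathcal H_\delta=\{H:\ \delta A^{-1}\preceq H\preceq A^{-1},\ M\preceq H^{-1}\}$$

*is $(\delta,\Gamma_0)$-contracting.*

*Proof.* Let $\Pi$ be the $A$-orthogonal projection with kernel $\mathcal C$. For every vector $\psi$,

$$\delta\|\psi\|_B^2\le\|\psi\|_A^2,\qquad\delta\|\Pi\psi\|_A^2\le\|\psi\|_M^2.\tag{3.4}$$

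Put $D=B-A/2-M/4$, so that $B/4\preceq D\preceq B$. Define

$$u=-Hh,\qquad\psi=\zeta+u/2,\qquad E=\|u\|_D^2+\|\psi\|_M^2,\qquad J=\delta u^{\sf T}D\Pi\psi,$$

and set $N_H^2=E+J$.

*Equivalence.* By (3.4), $|J|\le\|u\|_D\|\psi\|_M\le E/2$. Moreover,

$$E=\|u\|_B^2-\tfrac12\|u\|_A^2+\|\zeta\|_M^2+\zeta^{\sf T}Mu$$

lies between $\frac16|(h,\zeta)|_H^2$ and $\frac32|(h,\zeta)|_H^2$. This proves the first property in (3.3).

*Contraction.* Let primes denote values after applying $\Phi_H$, and let $\hat u=(u+u')/2$ and $\hat\psi=(\psi+\psi')/2$. We have $B(u'-u)=-Au-M\zeta'$ and $\zeta'=\hat\psi-(u'-u)/4$. Therefore

$$D(u'-u)=-A\hat u-M\hat\psi,\qquad\psi'-\psi=\hat u.\tag{3.5}$$

It follows that $E'-E=-2\|\hat u\|_A^2$. By (3.4),

$$J'-J=-\delta\hat u^{\sf T}A\Pi\hat\psi-\delta\|\hat\psi\|_M^2+\delta\hat u^{\sf T}D\Pi\hat u\le\tfrac32\|\hat u\|_A^2-\tfrac\delta2\|\hat\psi\|_M^2 .$$

So $N_H^2$ decreases by at least $\frac\delta2\hat E$, where $\hat E=\|\hat u\|_B^2+\|\hat\psi\|_M^2$.

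Equation (3.5) also gives

$$\|u\|_D\le2\|\hat u\|_B+\|\hat\psi\|_M,\qquad\|\psi\|_M\le\|\hat\psi\|_M+\tfrac12\|\hat u\|_B .$$

Hence $N_H^2\le\frac32E\le10\hat E$, and $N_H\circ\Phi_H\le(1-\delta/40)N_H$.

*Dependence on $H$.* Fix $(h,\zeta)$. Since $Du=-h-(A/2+M/4)u$, the matrix $H$ enters $N_H^2$ only through $u$. Let $\varepsilon=\operatorname{dist}(H,\tilde H)\le1$. Replacing $H$ by $\tilde H$ changes $u$, $Du$ and $\psi$ by at most $2\varepsilon\|h\|_H$, measured in $\|\cdot\|_B$, $\|\cdot\|_H$ and $\|\cdot\|_M$ respectively. By (3.4), $N_H^2$ then changes by at most $C\varepsilon|(h,\zeta)|_H^2$, with $C$ absolute. For $\varepsilon>1$, the third property in (3.3) follows from the equivalence proved above. ∎

Given $\tau,\delta,\Gamma$, we use the parameters

$$\beta=\frac{\delta}{16\Gamma^3},\qquad\gamma=\frac{3\beta}{1-3\beta},\qquad\alpha=\frac{\tau(1-3\beta)}{\beta}.\tag{3.6}$$

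Then $k=3$ and $\gamma\le4\beta$.

**Lemma 3.5.** *Let $\mathcal H$ be $(\delta,\Gamma)$-contracting, let (3.6) hold, and let $0\preceq R^t\preceq M$. A step of (2.2) with $H\in\mathcal H$ multiplies*

$$U_H=N_H(h,\zeta)+10\Gamma\|x\|_M$$

*by at most $1-2\beta$.*

*Proof.* Write $N=N_H(h^t,\zeta^t)$ and $a=\|x^t\|_M$. Then $\|\zeta'\|_M\le\Gamma N$. Also $\|R^tx\|_H\le\|x\|_M$, because $0\preceq R^t\preceq M\preceq B$. So (2.2) gives

$$\begin{aligned}\|x^{t+1}\|_M&\le(1-3\beta)a+\beta\Gamma N,\\ \|\zeta^{t+1}-\zeta'\|_M&\le6\beta a+2\beta\Gamma N,\\ \|h^{t+1}-h'\|_H&\le4\beta a+\beta\Gamma N .\end{aligned}$$

The new value of $U_H$ is therefore at most $(1-\delta/\Gamma+13\beta\Gamma^2)N+10\Gamma(1-2\beta)a$. Now use $\delta/\Gamma=16\beta\Gamma^2$. ∎

Part (a) of the next lemma is classical [20].

**Lemma 3.6.** *Let $f$ be quadratic, and consider one BFGS update at node $i$.*

(a) *For $0<\delta\le1$, the inequalities $H_i\succeq\delta A_i^{-1}$ and $H_i\preceq A_i^{-1}$ are each preserved.*

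(b) *Suppose $H_i\preceq A_i^{-1}$ and $H_iA_i\pi_i=\pi_i$, and let the step be along $d_i=\pi_i+H_ih_i\neq0$. If $\|h_i\|_{H_i}\le\varepsilon\|d_i\|_{A_i}$ with $\varepsilon\le1/10$, then $\operatorname{dist}(H_i,H_i^+)\le6\varepsilon$.*

*Proof.* Drop the index $i$. Part (a) follows from the identity

$$H^+-cA^{-1}=V(H-cA^{-1})V^{\sf T}+(1-c)\frac{ss^{\sf T}}{s^{\sf T}As}\qquad(c\in\mathbb R).\tag{3.7}$$

For (b), put $u=B^{1/2}d$ and $w=H^{1/2}Ad$. Then

$$u-w=(I-H^{1/2}AH^{1/2})H^{1/2}h,$$

so $\|u-w\|\le\|h\|_H\le\varepsilon\|u\|$. Consequently,

$$\|H^{1/2}B^+H^{1/2}-I\|=\Big\|\frac{ww^{\sf T}}{u^{\sf T}w}-\frac{uu^{\sf T}}{u^{\sf T}u}\Big\|\le\frac{3\varepsilon+\varepsilon^2}{1-\varepsilon}\le3.5\,\varepsilon .$$

Finally, $-\ln(1-3.5\varepsilon)\le6\varepsilon$. ∎

A *descendant* of $H$ is a matrix obtained from $H$ by zero or more blockwise BFGS updates with $y=A_is$. In the main theorem, time $0$ may be any iteration of the run.

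**Theorem 3.7 (locking).** *Let $f$ be quadratic and $\eta=1$. Let $\mathcal H$ be $(\delta,\Gamma)$-contracting, let (3.6) hold, and let the matrices $0\preceq R^t\preceq M$ be arbitrary. Suppose that:*

(i) *$\mathcal H$ contains every descendant of $H^0$ within distance $1/\Gamma$ of $H^0$;*

(ii) *some $\pi$ with $H^0A\pi=\pi$ and $\Theta:=\min_i\|\pi_i\|_{A_i}>0$ satisfies*

$$\|g^0-A\pi\|_{H^0}+\|\pi\|_M+\|x^0\|_M\le10^{-3}\Gamma^{-3}\beta\,\Theta .$$

*Then there is a nonzero $c\in\mathcal C$ such that, for all $t\ge0$,*

$$\|d^t-m^tc\|_A\le\tfrac{\Theta}{20}m^{2t},\qquad\|x^t-x^*-m^tc\|_A\le\tfrac{\Theta}{20}m^{2t}.\tag{3.8}$$

*In particular, the run tracks, and $\|x^t-x^*\|_A\le2(1-\beta)^t\|x^0-x^*\|_A$.*

*Proof.* Apply Lemma 2.1 with $\pi^0=\pi$. Let $U_t$ be the value of $U_{H^t}$ at time $t$. Since $\zeta^0=3x^0-\pi$, condition (ii) gives $U_0\le0.013\,\beta\Theta/\Gamma^2$.

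We prove by induction on $t$ that

$$\sum_{j<t}\operatorname{dist}(H^j,H^{j+1})\le1/\Gamma.\tag{3.9}$$

Assume (3.9) for some $t$. By (i), $H^0,\dots,H^t\in\mathcal H$. Lemma 3.5 and (3.3) give $U_j\le e(1-2\beta)^jU_0\le em^{2j}U_0$ for $j\le t$. Hence

$$\|H^jh^j\|_A\le\|h^j\|_{H^j}\le\Gamma U_j\le\frac{\beta\Theta}{20\Gamma}m^{2j}\qquad(j\le t).\tag{3.10}$$

From $d^j=\pi^j+H^jh^j$ and $\pi^{j+1}=md^j$ we obtain

$$m^{-j}d^j=\pi+\sum_{l\le j}m^{-l}H^lh^l.\tag{3.11}$$

By (3.10), the sum has $A$-norm at most $\Theta/20$. So $\|d_i^j\|_{A_i}\ge m^j\Theta/2$ at every node. Lemma 3.6(b) applies with $\varepsilon=\beta m^j/(10\Gamma)$ and yields

$$\sum_{j\le t}\operatorname{dist}(H^j,H^{j+1})\le0.6/\Gamma .$$

This completes the induction.

Thus (3.10) holds for all $j$, and (3.11) converges to a vector $c$ with $\|c\|_A\ge\frac{19}{20}\Theta$. Its tail gives the first bound in (3.8). Summing the steps gives the second bound, with some limit $x^\infty$ in place of $x^*$.

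Since $\|x^t\|_M\le U_t=O(m^{2t})$, both $x^\infty$ and $c$ lie in $\mathcal C$. Moreover, $g^t=h^t+A\pi^t\to0$. The blocks of $g^t$ sum to $\sum_i\nabla f_i(x_i^t)$, because $v^t\in\operatorname{range}Z$. Hence $x^\infty=x^*$. The final assertions follow from (3.8) and the lower bound on $\|c\|_A$. ∎

Theorem 3.7 places no condition on $\varrho$. By (2.1), it covers the dual correction of [1] whenever $\underline\omega\ge\rho/(\tau\min_i(1-\tilde W_{ii}))$.

Taking $\eta<1$ makes the hidden momentum explicit, and this removes the need for conditions (i) and (ii).

**Corollary 3.8.** *The following hold for any $H^0$, from every start if $f$ is quadratic, and locally otherwise.*

(a) *DPDM can be tuned to have rate at most any prescribed number above $(\sqrt K-1)/(\sqrt K+1)$.*

(b) *Take $\eta=\delta=1/\sqrt{\kappa_f\kappa_g}$, $\tau=\delta L/\sigma$ and $\Gamma=\Gamma_0$ in (3.6), so that $\beta$ is of order $1/\sqrt{\kappa_f\kappa_g}$. Then Algorithm 1 either tracks, with rate $1-\beta$, or has rate at most $1-2\beta$.*

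*Proof.* Part (a) combines Theorems 3.1(c) and 3.3. In (b), we have $\tau\lambda_-\ge\delta$ and $M\preceq\delta L\kappa_gI\preceq A/\delta$. So $\eta A^{-1}\in\mathcal H_\delta$, and Lemma 3.5 gives $\varrho\le1-2\beta$. Apply Theorem 3.3. ∎

## 4 LINEAR REGRESSION PROBLEMS

In this section $f$ is quadratic, $\eta=1$, $v^0=0$ and $x^0=\mathbf 1_n\otimes z^0$. The three corollaries allow DPDM to use any dual correction with $0\preceq R^t\preceq M$.

By Lemma 3.6(a), condition (i) of Theorem 3.7 holds for $\mathcal H_\delta$ as soon as

$$\delta A^{-1}\preceq H^0\preceq A^{-1},\qquad\|M\|\,\|H^0\|\le1/3.\tag{4.1}$$

### 4.1 Arbitrary Local Hessians

For a unit vector $q$, let $\kappa_q=L/\min_iq^{\sf T}A_iq\in[1,\kappa_f]$. We start BFGS from inverse Hessians that are deliberately too small, except for one correct secant pair.

**Corollary 4.1.** *Use (3.6) with $\Gamma=\Gamma_0$ and*

$$\delta=\frac1{3(\sqrt{\kappa_f\kappa_g}+\kappa_q\kappa_g)},\qquad\tau=\frac{\delta L}\sigma,\qquad H_i^0=\delta A_i^{-1}+(1-\delta)\frac{qq^{\sf T}}{q^{\sf T}A_iq}.$$

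*There is an absolute constant $C$ such that DPDM tracks from $z^0=aq$ whenever $a>C\|b\|/(\mu\delta)$. It needs $O(\sqrt{\kappa_f\kappa_g}+\kappa_q\kappa_g)$ iterations per digit.*

*Proof.* We have $\tau\lambda_-\ge\delta$ and $\|M\|\|H^0\|\le\delta^2\kappa_f\kappa_g+\delta\kappa_q\kappa_g\le1/3$, so (4.1) holds. Take $\pi=x^0$. The left side of (ii) is $\|b\|_{H^0}\le\|b\|/\sqrt\mu$, and $\Theta\ge a\sqrt\mu$. ∎

The next two families need only a scalar initial matrix.

### 4.2 One Stiff Feature

Let $p\ge2$ and let $q$ be a unit vector. Suppose $A_iq=Lq$ for all $i$, and suppose the other eigenvalues of each $A_i$ lie in $[1,2]$. This is the spectrum tested in [1, Section 4.1], with the outlying eigenvector shared by the nodes. Take $\mu=1$, and assume $\kappa_f=L\ge\max\{2,\kappa_g\}$. Here $\lambda_-=\sigma/L$ and $\lambda_+\ge\rho/2$, so $K\ge\kappa_f\kappa_g/2$.

**Corollary 4.2.** *Let $\delta=1/(20\sqrt{\kappa_f\kappa_g})$, $\tau=\delta L/\sigma$ and $H^0=\delta I$, and use (3.6) with $\Gamma=\Gamma_0$. There is an absolute constant $c>0$ such that DPDM tracks, with $\beta$ of order $K^{-1/2}$, whenever $z=z^0-z^*$ satisfies*

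$$\sqrt n\,\|z\|+\|\nabla f(x^*)\|<c\,(\kappa_f/\kappa_g)^{1/4}\,|q^{\sf T}z|.\tag{4.2}$$

*If $\kappa_f\kappa_g>160^2$, the exact-Hessian iteration with the same $\alpha,\beta,\gamma$ diverges for almost every $b$.*

*Proof.* We apply Theorem 3.7 at time $1$. Note that $\tau\lambda_-=\delta$, $\delta\|M\|=1/400$ and $1/L\le20\delta$.

Put $\chi=q^{\sf T}z$. Then $g^0=L\chi(\mathbf 1_n\otimes q)+r$, where

$$\|r\|\le2\sqrt n\|z\|+\|\nabla f(x^*)\| .$$

For small $c$, the first step at node $i$ is thus a multiple of a vector $s=q+r_i'$ with $\|r_i'\|\le1/4$.

*Condition (i).* The bound $H^1\succeq\delta A^{-1}$ is inherited from $H^0$. Every $\xi\perp s$ satisfies $|q^{\sf T}\xi|\le\|\xi\|/4$, so

$$\xi^{\sf T}A_i^{-1}\xi\ge\tfrac{15}{32}\|\xi\|^2\ge\delta\|\xi\|^2 .$$

The range of $V^{\sf T}$ is $s^\perp$, so (3.7) gives $H^1\preceq A^{-1}$.

Next, $s^{\sf T}A_is\ge9L/16$ and $\|s\|\le5/4$. Hence $\|V\|\le4$ and $\|H^1\|\le16\delta+3/L\le76\delta$. So $H^1$ satisfies (4.1).

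*Condition (ii).* Take $\pi=(1/L-\beta\delta)g^0$. The secant equation gives $H^1A\pi=\pi$. Since $x^1\equiv-\beta\delta r$ modulo $\mathcal C$,

$$g^1-A\pi=(I-A/L)r-\delta(M+\beta\gamma R^0)r .$$

This vector has norm at most $2\|r\|$. Both $\|\pi\|_M$ and $\|x^1\|_M$ are at most $\sqrt\delta\|r\|$. So the left side of (ii) is at most $20\sqrt\delta\|r\|$.

On the other hand, $\Theta\ge\frac12\sqrt L|\chi|$. The ratio $\beta/\delta$ is an absolute constant, and $\sqrt{\delta L}=(\kappa_f/\kappa_g)^{1/4}/\sqrt{20}$. Therefore (4.2) implies (ii) for small $c$.

*Exact Hessians.* We have

$$P_{\lambda_+}(-1)<4-\tau\lambda_+\le4-\sqrt{\kappa_f\kappa_g}/40<0 .$$

So $\varrho>1$, and Theorem 3.1(b) applies. ∎

If $z$ is uniform on a sphere of radius at least $\|\nabla f(x^*)\|$, then (4.2) fails with probability $O(\sqrt{np}\,(\kappa_g/\kappa_f)^{1/4})$. This tends to zero as $\kappa_f\to\infty$.

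For linearly stable tracking along $q$, the square root cannot be improved.

**Proposition 4.3.** *In this family, take any $\alpha,\beta,\gamma$ and any $H$ with $H_iA_iq=q$ for all $i$. Suppose that (2.2), with this fixed $H$ and $R^t=0$, has spectral radius less than $m$. Then*

$$\beta^2\le\frac{8n\sigma}{L\operatorname{tr}(I_n-\tilde W)} .$$

*If $\tilde W$ has constant diagonal, then $\beta\le4/\sqrt{\kappa_f\kappa_g}$.*

*Proof.* The coordinates along $q$ decouple and follow an exact-Hessian system. So (3.1) gives $(1+\gamma)m>1$ and $\alpha>mL/\sigma$. Define

$$Q(\nu)=(\nu-1)B+A+\phi(\nu)Z,\qquad\phi(\nu)=\frac{\alpha\beta\nu\,((1+\gamma)\nu-1)}{(\nu-1)(\nu-m)} .$$

If $Q(\nu)\xi=0$ with $\xi\ne0$, then

$$h=(1-\nu)B\xi,\qquad x=\frac{\beta\nu}{\nu-m}\xi,\qquad\zeta=\xi+(k-1)x$$

is an eigenvector of (2.2) with eigenvalue $\nu$. Hence the symmetric matrix $Q$ is nonsingular on $(-\infty,-1]$ and on $(m,1)$, and its inertia is constant on each interval.

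As $\nu\to-\infty$, $Q(\nu)$ is negative definite, so $Q(-1)\prec0$. Also $\phi(-1)>\alpha\beta/(2m)>\beta L/(2\sigma)$. The diagonal blocks of $Q(-1)$ therefore give

$$B_i\succeq\frac{\beta L}{4\sigma}(1-\tilde W_{ii})\,I.\tag{4.3}$$

Near $\nu=1$, $Q$ is positive definite on $\mathcal C$. So on $(m,1)$ it has at most $(n-1)p$ negative eigenvalues. As $\nu\downarrow m$, we have $\phi\to-\infty$. If some $c\in\mathcal C$ had $c^{\sf T}(A-\beta B)c<0$, then $Q$ would become negative definite on $\operatorname{span}(c)\oplus\mathcal C^\perp$, a contradiction.

Thus $\beta\sum_iB_i\preceq\sum_iA_i$. Testing this on $q^\perp$ and using (4.3) proves the first bound. For constant diagonal, Gershgorin's theorem gives $\operatorname{tr}(I_n-\tilde W)\ge n\rho/2$, and the second bound follows. ∎

### 4.3 One Nearly Missing Feature

In the last family, BFGS beats every tuning of the exact-Hessian iteration, whether or not that tuning tracks. Let $p\ge2$, let $q$ be a unit vector, and let

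$$A_1=I-(1-\mu)qq^{\sf T},\qquad A_2=\dots=A_n=I,\qquad\kappa_f=1/\mu .$$

**Corollary 4.4.** *There are $\mu_0,c,\alpha,\beta,\gamma>0$, depending only on $\tilde W$, with the following property. If $\mu\le\mu_0$, DPDM with $H^0=I$ tracks at rate $1-\beta$ whenever $z=z^0-z^*$ satisfies*

$$|q^{\sf T}z|+\|\nabla f(x^*)\|<c\|z\|.\tag{4.4}$$

*For almost every $b$, every tuning of the exact-Hessian iteration has rate at least $1-3/\sqrt{\kappa_f}$.*

*Proof.* Take $\tau=1/8$, so that $\|M\|\le1/4$. We first show that $\Phi_I$ has spectral radius less than one in the limiting case $\mu=0$.

Let $(h,\zeta)$ be a complex eigenvector whose eigenvalue satisfies $|\nu|\ge1$. Then

$$(\nu-1)h+Ah=\nu M\zeta,\qquad(\nu-1)M\zeta=-Mh .$$

If $h=0$, then $M\zeta=0$ and the eigenvector is trivial. So we may normalize $\|h\|=1$. Eliminating $\zeta$ gives

$$(\nu-1)^2h+(\nu-1)Ah+\nu Mh=0.\tag{4.5}$$

Put $a=h^*Ah\in[0,1]$ and $\ell=h^*Mh\in[0,1/4]$. Each of the following cases is impossible.

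- If $a=0$, then $h$ is supported on node $1$, and by (4.5) so is $Mh$. But node $1$ has a neighbor.
- If $a>0$ and $\ell=0$, pairing the first equation with $h$ gives $\nu=1-a\in[0,1)$.
- If $a,\ell>0$, then $\nu^2-(2-a-\ell)\nu+1-a=0$. This polynomial is positive at $\pm1$ and has constant term below $1$, so its roots lie in the open unit disc.

Hence $\Phi_I$ is a strict contraction in some inner-product norm $N$. In an orthonormal basis containing $q$, it is a direct sum of maps of only two kinds. So the contraction factor, and the equivalence constants between $N$ and $|\cdot|_I$, can be chosen to depend only on $\tilde W$.

By continuity, there is $\mu_0\le1$ such that $\Phi_H$ contracts $N$ uniformly for all $\mu\le\mu_0$ and all $H$ in

$$\mathcal H=\{H\preceq A^{-1}:\operatorname{dist}(H,I)\le\mu_0\}.$$

So $\mathcal H$ is $(1,\Gamma)$-contracting with $N_H=N$, for some $\Gamma\ge1/\mu_0$ depending only on $\tilde W$. Choose the parameters by (3.6).

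Condition (i) of Theorem 3.7 follows from $I\preceq A^{-1}$ and Lemma 3.6(a). For (ii), take $\pi=\mathbf 1_n\otimes(z-qq^{\sf T}z)$. The left side of (ii) is at most $\sqrt n|q^{\sf T}z|+\|\nabla f(x^*)\|$, and $\Theta\ge\|z\|/2$. Thus (4.4) suffices for small $c$.

Finally, $\lambda_-\le\sigma$ and $\lambda_+\ge(1-\tilde W_{11})/\mu\ge\sigma/(2\mu)$. So $K\ge\kappa_f/2$, and Theorem 3.1(b, c) gives the last claim. ∎

If $z$ is uniform on a sphere of radius greater than $2\|\nabla f(x^*)\|/c$, then (4.4) fails with probability at most $4/(c^2p)$, by Markov's inequality.

**Remark 2.** The constants in (3.6) and in condition (ii) are very conservative. The stabilization already appears at moderate condition numbers. Take two nodes with $\sigma=\rho=1$ and $A_i=\operatorname{diag}(100,1)$. Exact Hessians generically cannot track above $\beta=2/101$.

Now let $\beta=0.1$, $\alpha=108$, $\gamma=1/9$ and $H_i=\operatorname{diag}(1/100,1/4)$. The residual system has eigenvalues $0$, $0.75$, $0.88$ and $0.9$, together with a pair of modulus $\sqrt{0.75}$. A slight increase of $\gamma$ moves the eigenvalues $0.9$ below $m=0.9$, so tracking is linearly stable. With exact Hessians, the same parameters give an eigenvalue near $-11$.

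**Remark 3.** Table 1 collects the results. The bound of [1] is global for all strongly convex problems, but it assumes bounded BFGS matrices. The BFGS bounds proved here do not, and their scope is as listed.

*Table 1. Iterations per digit. Here $\kappa_l=(L+\alpha\rho)/\mu\ge\kappa_f$.*

| Method | Scope | Cost |
|---|---|---|
| DPDM [1] | bounded matrices assumed | $O(\kappa_l^2\kappa_g)$ |
| Exact Hessians, best tuning | quadratics, generic $b$ | $\Theta(\sqrt K)$ |
| Exact Hessians, best tuning that tracks | quadratics, generic $b$ | $\Theta(K)$ |
| Corollary 3.8 | asymptotic; global for quadratics, otherwise local | $O(\sqrt{\kappa_f\kappa_g})$ |
| DPDM, tracking (Corollary 4.2) | one stiff feature, starts (4.2) | $O(\sqrt K)$ |
| DPDM, tracking (Corollary 4.4) | one nearly missing feature, starts (4.4) | independent of $\kappa_f$ |

## 5 CONCLUSIONS

With exact Hessians, tracking the centralized direction has the sharp stepsize threshold $2/(K+1)$. BFGS matrices can exceed it. Their inaccuracy acts, through the secant equation, as momentum on the disagreement, and it is never corrected once the steps settle along a common direction. As a result, DPDM can track quadratically faster than its exact-Hessian counterpart, and it can converge faster than the best tuning of that counterpart by an unbounded factor.

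The locking theorem is proved for quadratic objectives, with one primal step per iteration and without Jacobi relaxation. Proposition 4.3 gives sharpness only for linear stability along the stiff direction. Which eigenvalue a BFGS run selects from an arbitrary start remains open.
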